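# Generic controllability of the bilinear Schrödinger equation with respect to the domain, for measurable potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason and Sigalotti proved that the bilinear Schrödinger equation is approximately controllable generically with respect to either of its two potentials. They assumed the fixed potential to be absolutely continuous, and non-constant if it is the controlled one. They conjectured that controllability is also generic with respect to the domain. We prove this conjecture in every dimension $d\ge2$, for arbitrary locally bounded uncontrolled and controlled potentials $V$ and $W$. Among the bounded $C^m$ domains on which $W$ is not constant, a generic one has algebraically independent Dirichlet eigenvalues, and $W$ couples every pair of distinct eigenfunctions. If $W$ is constant on no ball, the eigenvalues and the coupling coefficients are jointly algebraically independent. We also remove absolute continuity, in every dimension, from the two genericity theorems with respect to the potentials. The proofs rest on the singular part of the second variation of the spectral data.

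## 1. Introduction

The subject of this paper is the control system

$$i\partial_t\psi=(-\Delta+V(x)+u(t)W(x))\psi,\qquad u(t)\in U\subset\mathbf R, \tag{1.1}$$

with real potentials $V,W$. It is posed either on a bounded domain $\Omega\subset\mathbf R^d$ with Dirichlet conditions, or on $\mathbf R^d$ with a confining potential.

Exact controllability in $L^2$ is ruled out for bounded $W$ by [2]. Chambrion, Mason, Sigalotti and Boscain [6] obtained approximate controllability under two conditions: the spectrum of $-\Delta+V$ is non-resonant, and the matrix of $W$ in the eigenbasis is connected. The first condition was weakened in [4].

Mason and Sigalotti [14] showed that these conditions are generic in two situations. The first is with respect to $V$, when $W$ is non-constant and absolutely continuous; on $\mathbf R^d$, $V$ ranges over potentials that dominate $W$. The second is with respect to $W$, after a shift of the control, when $V$ is absolutely continuous. Chitour and Sigalotti [7] removed the regularity assumptions for $d=1$. For smooth potentials on bounded domains, genericity with respect to $W$ was also proved by Nersesyan [17].

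Less is known about the third argument, the domain. In [14, Section 5] it is conjectured that controllability is generic with respect to $\Omega$ for fixed absolutely continuous $V,W$, with $W$ nowhere locally constant. The obstacle pointed out there is that the eigenpairs need not depend analytically on $\Omega$. The closest results known to us concern $V=0$. Privat and Sigalotti [18] proved generic non-resonance by analytic deformation. Beauchard, Chitour, Kateb and Long [3] proved that, for $d=2$ and $W$ of class $C^1$ and nowhere constant, the ground state is generically coupled to all other states. Boulard [5] recently proved that all Dirichlet eigenfunctions generically have non-zero mean. A nanostructure model, whose controlled potential is determined by the geometry, is treated in [15].

Our main result, Theorem 3.1, proves the conjecture for all $d\ge2$, with weaker hypotheses and a stronger conclusion. The potentials need only be locally bounded, and $W$ need only be non-constant on $\Omega$, which is necessary. Generically the eigenvalues are algebraically independent and all off-diagonal couplings are non-zero. Under the hypothesis of [14] that $W$ is nowhere locally constant, eigenvalues and couplings generically satisfy no non-trivial polynomial relation with rational coefficients. Theorem 4.2 gives the results of [14] with respect to $V$ and $W$ in every dimension, without absolute continuity or domination, and with all off-diagonal couplings non-zero.

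Our arguments are local. A relation that holds on an open set of domains yields, through Hadamard's formula, a quadratic identity between normal derivatives. We differentiate this identity at one boundary point while deforming the boundary at another, and let the two points merge. The singular term is a new identity, in which the energies and $W$ appear as weights. Extracting information from the singular part of a shape derivative goes back to Henry's method of rapidly oscillating solutions [13], and is also used in [3]. The scheme of making a relation persist, multiplying it by the eigenvalues and separating its terms is used by Fürst, Hekkelman and Leimbach [10] for conformal variations of smooth closed manifolds. The new points here are the boundary version of this scheme for measurable coefficients, and the treatment of the couplings. In particular, an induction on the powers of the reduced resolvent detects $W$ even when it is constant near the deformed part of the boundary.

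Section 2 fixes the notation and collects the known facts that we use. Section 3 treats the dependence on the domain, and Section 4 the dependence on the potentials. Section 5 lists what remains open.

## 2. Mathematical framework

### 2.1. Notations and definitions

A domain is a non-empty connected open set. A function is called *constant* if it is constant almost everywhere. For bounded $\Omega$, set $\mathcal V(\Omega)=\mathcal W(\Omega)=L^\infty(\Omega,\mathbf R)$. For $\Omega=\mathbf R^d$, let $\mathcal V(\Omega)$ be the set of real locally bounded functions tending to $+\infty$ at infinity, and $\mathcal W(\Omega)$ the set of real locally bounded functions of at most exponential growth.

Let $H=-\Delta+V$, with Dirichlet conditions, and $R(\lambda)=(H-\lambda)^{-1}$. We denote the eigenvalues by $\lambda_1\le\lambda_2\le\cdots$ and a real orthonormal basis of eigenfunctions by $(\phi_j)$, and we set

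$$b_{jk}=\int_\Omega W\phi_j\phi_k .$$

The spectral projection and the reduced resolvent at $\lambda_j$ are

$$\Pi_j=-\frac1{2\pi i}\oint R(\lambda)\,d\lambda,\qquad S_j=\frac1{2\pi i}\oint \frac{R(\lambda)}{\lambda-\lambda_j}\,d\lambda,$$

the integrals being taken on a small circle around $\lambda_j$. Thus $(H-\lambda_j)S_j=1-\Pi_j$ and $S_j\Pi_j=\Pi_jS_j=0$. When $H$ is applied to a function that does not vanish on $\partial\Omega$, it denotes the differential expression.

System (1.1) is *approximately controllable in the sense of density matrices* if piecewise constant controls steer any density matrix arbitrarily close, in operator norm, to any unitarily equivalent one. This implies approximate controllability on the unit sphere of $L^2$.

Following [14], the triple $(\Omega,V,W)$ is *fit for control* if the gaps $\lambda_{k+1}-\lambda_k$ are $\mathbf Q$-linearly independent and, after a reordering of the indices, $(b_{jk})_{j,k\le n}$ is connected for infinitely many $n$. We call the triple *strongly fit for control* if the $\lambda_j$ are $\mathbf Q$-linearly independent and $b_{jk}\ne0$ for all $j\ne k$. The second property implies the first.

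### 2.2. Basic facts

**Theorem 2.1** ([6]; see [14, Theorem 2.6]). *Let $V\in\mathcal V(\Omega)$ and $W\in\mathcal W(\Omega)$, with $V+uW\in\mathcal V(\Omega)$ for all $u\in U$. If $U$ contains an interval $[u_0,u_1)$ with $u_0<u_1$ and $(\Omega,V+u_0W,W)$ is fit for control, then (1.1) is approximately controllable in the sense of density matrices.*

**Proposition 2.2** ([14, Proposition 3.2]). *Let $q\in\mathbf Q^N\setminus\{0\}$. The set of $V$ such that $\lambda_1,\dots,\lambda_N$ are simple and $\sum q_j\lambda_j\neq0$ is open and dense in $\mathcal V(\Omega)$ for the $L^\infty$ topology.*

We use unique continuation in the following form. A solution of $(H-\lambda)w=0$ in a domain that vanishes on a set of positive measure vanishes identically [8]. Extending by zero, the same holds if $w$ and its normal derivative vanish on an open piece of smooth boundary.

In the rest of this subsection $d\ge2$ and $\Omega$ is bounded and smooth. Let $\nu$ be the **inward** unit normal, and $\delta$ a smooth positive function on $\Omega$ equal to the distance to $\partial\Omega$ near $\partial\Omega$. Let $G$ be the inverse of the Dirichlet operator $-\Delta$, let $P(z,y)$ be the Poisson kernel, and let $P\sigma$ be the harmonic extension of $\sigma$. For bounded $F$,

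$$\partial_\nu GF(x)=\int_\Omega P(z,x)F(z)\,dz.$$

By [9, Theorem 1],

$$P(z,y)=\frac{\kappa\,\delta(z)}{|z-y|^d}\Big[F_1\Big(y,|z-y|,\frac{z-y}{|z-y|}\Big)+F_2(z,y)|z-y|^d\log|z-y|\Big], \tag{2.1}$$

where $\kappa=\kappa(d)>0$, the functions $F_1,F_2$ are smooth, and $F_1(\cdot,0,\cdot)=1$. Together with Hopf's lemma, this gives

$$P(z,y)\asymp\delta(z)|z-y|^{-d},\qquad |\nabla_yP(z,y)|\le C\delta(z)|z-y|^{-d-1}. \tag{2.2}$$

For distinct $x,y\in\partial\Omega$ put $r=|x-y|$ and $K(x,y)=\partial_{\nu_x}P(x,y)$. If $\theta$ is a unit tangent vector at $x$, then (2.1) gives

$$K=\kappa r^{-d}(1+O(r)),\qquad \partial_{\theta}K=-d\kappa\,\theta\cdot(x-y)\,r^{-d-2}+O(r^{-d}), \tag{2.3}$$

where $\partial_\theta$ acts on $x$. The classical bound $G(z,\zeta)\le C\delta(z)|z-\zeta|^{1-d}$ for the Green function [11, Chapter 4] yields

$$\big(GP(\cdot,y)\big)(z)\le C\delta(z)\int_\Omega|z-\zeta|^{1-d}|\zeta-y|^{1-d}d\zeta\le C|z-y|\,P(z,y). \tag{2.4}$$

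At a Lebesgue point $x$ of a function $W\in L^\infty_{\rm loc}(\mathbf R^d)$, the symbol $W(x)$ denotes the Lebesgue value.

**Lemma 2.3.** *Let $M(x,y)=\int_\Omega P(z,x)P(z,y)\,dz$, and let $y\to x$ in $\partial\Omega$.*

*(i) If $d=2$, then $M\asymp\log(1/r)$. If $d\ge3$, then $M=(c_d+o(1))r^{2-d}$, with $c_d>0$ depending only on $d$.*

*(ii) If $x$ is a Lebesgue point of $W$, then $\int_\Omega(|W(z)-W(x)|+|z-y|)P(z,x)P(z,y)\,dz=o(M)$.*

*(iii) $\int_\Omega|\nabla_xP(z,x)|P(z,y)\,dz=O(r^{1-d})$.*

*Proof.* Substitute $z=x+r\zeta$ and put $\omega=(y-x)/r$. The integrand of $r^{d-2}M$ is at most $C|\zeta|^{1-d}|\zeta-\omega|^{1-d}$. For $d\ge3$ these bounds are uniformly integrable on $\mathbf R^d$, including at infinity. Hence (2.1) gives (i), with

$$c_d=\kappa^2\int_{\zeta_d>0}\zeta_d^2\,|\zeta|^{-d}|\zeta-e_1|^{-d}d\zeta .$$

The extra factor in (ii) is bounded and tends to zero locally in measure in $\zeta$. This proves (ii) for $d\geq3$.

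For $d=2$, the region $|z-x|<2r$ contributes $O(1)$ to both integrals. A small dyadic annulus $\rho\le|z-x|<2\rho$ with $\rho\ge2r$ contributes to $M$ an amount comparable to $1$. Its contribution to (ii) is at most $C$ times the mean of the extra factor over the ball of radius $2\rho$, which tends to zero with $\rho$. Summing over the annuli gives (i) and (ii).

For (iii), the same substitution and (2.2) lead to the integrand

$$Cr^{1-d}\min(|\zeta|,|\zeta-\omega|)^2\,|\zeta|^{-d-1}|\zeta-\omega|^{-d},$$

whose integral is $O(r^{1-d})$. ∎

**Lemma 2.4.** *Let $e$ be continuous up to the boundary in a neighbourhood of $x\in\partial\Omega$, with $e=0$ on $\partial\Omega$ there. On a smaller neighbourhood,*

$$\|e\|_{C^1}\le C(\|e\|_\infty+\|\Delta e\|_\infty),\qquad \|\partial_\nu e\|_{C^1(\partial\Omega)}\le C(\|e\|_\infty+\|\delta^{-1}\Delta e\|_\infty),$$

*whenever the right-hand sides are finite.*

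*Proof.* The first bound follows from the local $W^{2,q}$ estimate with $q>d$. For the second, take a cutoff $\chi$ equal to $1$ near $x$, and write $\partial_\nu(\chi e)=-\int P(z,\cdot)\Delta(\chi e)(z)\,dz$. The function $\Delta(\chi e)$ is bounded, and is $O(\delta)$ near $x$. By (2.2), $\delta(z)|\nabla_yP(z,y)|\le C|z-y|^{1-d}$, which is uniformly integrable. So we may differentiate under the integral sign, and the derivative is continuous. ∎

### 2.3. Genericity: topologies and definitions

A property is *generic* in a Baire space if it holds on a countable intersection of open dense sets. Spaces of potentials carry the $L^\infty$ topology. Those that we use are unions of cosets of $L^\infty(\Omega)$, and hence are Baire spaces.

For $m\in\mathbf N\cup\{\infty\}$, let $\mathcal D^m$ be the set of bounded $C^m$ domains of $\mathbf R^d$. A basic neighbourhood of $\Omega$ consists of the domains $(\mathrm{Id}+\vartheta)(\Omega)$ with $\vartheta$ small in $C^m$. This is a Baire space (see [16]), and smooth domains are dense in it. The set $\mathcal D^m_W$ of domains on which $W$ is not constant is open in $\mathcal D^m$.

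After extension by zero, $G$ depends continuously on $\Omega\in\mathcal D^m$ in the operator norm of $L^2(\mathbf R^d)$ [12]. So does $R(\lambda)=(1+G(V-\lambda))^{-1}G$, where it is defined. Therefore the eigenvalues are continuous, and so are the eigenfunctions of simple eigenvalues, up to sign.

## 3. The triple $(\Omega,V,W)$ is generically fit for control with respect to $\Omega$

**Theorem 3.1.** *Let $d\ge2$, $m\in\mathbf N\cup\{\infty\}$ and $V,W\in L^\infty_{\rm loc}(\mathbf R^d,\mathbf R)$.*

*(a) Generically with respect to $\Omega\in\mathcal D^m$, the numbers $\lambda_j$, $j\ge1$, are algebraically independent over $\mathbf Q$.*

*(b) Generically with respect to $\Omega\in\mathcal D_W^m$, the triple $(\Omega,V,W)$ is strongly fit for control.*

*(c) If $W$ is constant on no ball, then generically with respect to $\Omega\in\mathcal D^m$ the numbers $\lambda_j$ $(j\ge1)$ and $b_{jk}$ $(1\le j\le k)$ are jointly algebraically independent over $\mathbf Q$.*

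The proof is given in Section 3.3, after a series of lemmas.

### 3.1. Local deformations of the boundary

Take orthonormal coordinates $x=(x',x_d)$ and a cylinder $Z=D\times I$, where $D$ is an open ball of $\mathbf R^{d-1}$ and $I$ is a bounded open interval. Let $\Omega_0$ be a smooth bounded domain with

$$\Omega_0\cap Z=\{x\in Z: x_d>\gamma(x')\}.$$

For $\eta\in C_c^\infty(D)$, let $\Omega_\eta$ be obtained by replacing $\gamma$ with $\gamma+\eta$. A *patch* is a set

$$\mathcal P=\{\Omega_\eta:\ \|\eta\|_{C^\ell}<\varepsilon\},\qquad \ell\ge3,$$

such that all the functions $\gamma+\eta$ take values in one compact subset of $I$. It carries the $C^\ell$ topology of $\eta$. For $\Omega\in\mathcal P$ we write $\Gamma=\partial\Omega\cap Z$.

Every non-empty open subset of $\mathcal D^m$ contains a patch. Given $\Omega\in\mathcal P$ and $x\in\Gamma$, there are *subpatches* of $\mathcal P$ centred at $\Omega$, with arbitrarily small $\varepsilon$ and with an arbitrarily small cylinder around $x$. A relation is said to hold *on $\mathcal P$* if it holds for every $\Omega\in\mathcal P$.

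We only differentiate along inward deformations. Given $\Omega=\Omega_\eta$ and $0\le s\in C_c^\infty(D)$, put $\Omega_t=\Omega_{\eta+ts}\subset\Omega$ for small $t\ge0$. The normal velocity $\sigma=s\nu_d$ is an arbitrary non-negative element of $C_c^\infty(\Gamma)$. A dot denotes the right derivative at $t=0$. Constants may depend on $\Omega$, but not on $\sigma$. We use three notions.

- A *regular number* is a continuous function $a$ on $\mathcal P$ such that $\dot a$ always exists and $|\dot a|\le C\|\sigma\|_{L^1}$.
- A *regular function* is a map $\Omega\mapsto f\in L^\infty(\Omega)$, continuous into $L^2(\mathbf R^d)$, with $|f|\le C\delta$ locally uniformly in $\Omega$, for which there always exists $\dot f$ such that
$$\|f_t-f-t\dot f\|_{L^\infty(\Omega_t)}=o(t),\qquad |\dot f|\le C\,P\sigma .$$
- A *field* is a regular function $w$ with values in $H^1_0(\Omega)$ such that $\Delta w$ is a regular function.

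By (2.2),

$$\delta\,\|\sigma\|_{L^1}\le CP\sigma,\qquad \|P\sigma\|_{L^1}\le C\|\sigma\|_{L^1}. \tag{3.1}$$

Hence regular functions are stable under multiplication by $V$, by $W$ and by regular numbers. The scalar product of two regular functions is a regular number. A fixed test function supported inside all the domains is regular.

**Lemma 3.2.** *(i) If $f$ is regular and $\lambda$ is not an eigenvalue for $\Omega$, then $R(\lambda)f$ is a field near $\Omega$, with estimates locally uniform in $\lambda$.*

*(ii) Let $w$ be a field, $F=-\Delta w$ and $g=\partial_\nu w$. Then $g\in C^1(\partial\Omega)$, and $g$ depends continuously on $\Omega$ in the uniform norm. Moreover,*

$$\dot w=-P(\sigma g)+G\dot F. \tag{3.2}$$

*For $x\in\partial\Omega\setminus\operatorname{supp}\sigma$, the number $g(x)$ has the derivative*

$$\dot g(x)=-\int_\Gamma K(x,y)\sigma(y)g(y)\,dy+\int_\Omega P(z,x)\dot F(z)\,dz. \tag{3.3}$$

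*In particular, $g(x)$ is a regular number if $x\notin\overline Z$.*

*(iii) If $\lambda_j$ has constant multiplicity on $\mathcal P$, then it is a regular number, and $\Pi_jf$ and $S_jf$ are fields for every regular $f$.*

*Proof.* We have

$$R(\lambda)=\sum_{i<n}\big(G(\lambda-V)\big)^iG+R(\lambda)\big((\lambda-V)G\big)^n,$$

and the last term also equals $(G(\lambda-V))^nR(\lambda)$. For large $n$, the operator $G^n$ maps $L^1$ to $L^\infty$, uniformly in $\Omega$ by comparison with a ball. Together with the $W^{2,q}$ estimate, this shows that $R(\lambda)$ maps $L^\infty$ to $C^{1,1/2}(\overline\Omega)$, locally uniformly in $(\Omega,\lambda)$. In particular $|R(\lambda)h|\le C\delta\|h\|_\infty$. By the displayed expansion, (2.4) and (3.1),

$$|h|\le P\sigma\quad\Longrightarrow\quad|R(\lambda)h|\le CP\sigma .$$

Let $w=R(\lambda)f$ and $h=P(\sigma\partial_\nu w)$, and define

$$\dot w=-h+R(\lambda)\big(\dot f+(V-\lambda)h\big).$$

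Then $|\dot w|\le CP\sigma$ and $(H-\lambda)\dot w=\dot f$. The function $\dot w$ is continuous on $\overline\Omega$, with boundary values $-\sigma\partial_\nu w$.

The error $e=w_t-w-t\dot w$ satisfies $(H-\lambda)e=o(t)$ in $L^\infty(\Omega_t)$. It is also $o(t)$ on $\partial\Omega_t$, because

$$w(y+tse_d)=t\sigma\partial_\nu w(y)+o(t)\qquad(y\in\partial\Omega).$$

Subtracting the harmonic extension of its boundary values and applying the resolvent of $\Omega_t$, we get $\|e\|_{L^\infty(\Omega_t)}=o(t)$. This is locally uniform in $\lambda$, since $w\in C^1(\overline\Omega)$ and $\dot w\in C(\overline\Omega)$ depend continuously on $\lambda$. Finally, $\Delta w=(V-\lambda)w-f$ is regular. This proves (i).

Taking $V=\lambda=0$ gives (3.2). Lemma 2.4 gives $g\in C^1$. Continuity in $\Omega$ follows from the $L^2$ continuity and the $C^{1,1/2}$ bound. Put

$$e_t=(w_t-w)/t-\dot w. \tag{3.4}$$

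Near $x\notin\operatorname{supp}\sigma$, the function $e_t$ vanishes on the boundary, and $e_t$ and $\Delta e_t$ tend to zero uniformly. By Lemma 2.4, $e_t\to0$ in $C^1$ near $x$, which gives (3.3).

For (iii), a fixed small circle locally surrounds only the eigenvalue $\lambda_j$. So $\Pi_jf$ is a field by (i). Choose a test function $f$ with $\phi=\Pi_jf\ne0$. The identity $\langle R(\lambda)\phi,\phi\rangle=\|\phi\|^2/(\lambda_j-\lambda)$ shows that $\lambda_j$ is regular. The contour formula for $S_j$ then shows that $S_jf$ is a field. ∎

If $w$ is a field and $v\in H_0^1(\Omega)$ has bounded Laplacian, then (3.2) gives Green's identity

$$\langle(H-\lambda)\dot w,v\rangle-\langle\dot w,(H-\lambda)v\rangle=\int_\Gamma\sigma\,\partial_\nu w\,\partial_\nu v. \tag{3.5}$$

The next lemma is the classical generic simplicity of Micheletti and Uhlenbeck [19], here for measurable $V$.

**Lemma 3.3.** *For each $N$, every patch has a subpatch on which $\lambda_1,\dots,\lambda_N$ are simple and $\phi_1,\dots,\phi_N$ can be chosen to be fields.*

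*Proof.* Fix $j$, and take a domain of the patch at which the multiplicity of $\lambda_j$ is minimal. The multiplicity is then constant on a subpatch centred there. Suppose that it exceeds one. Let $\phi=\Pi_jf\neq0$ with $f$ a test function, and let $v\ne0$ be an eigenfunction for $\lambda_j$ orthogonal to $\phi$. Since $(H-\lambda_j)\dot\phi=\dot\lambda_j\phi$, identity (3.5) gives $\partial_\nu\phi\,\partial_\nu v=0$ on $\Gamma$. This contradicts unique continuation. So $\lambda_j$ is simple, and we take $\phi_j=\phi/\|\phi\|$. Repeat for $j=1,\dots,N$. ∎

From now on the eigenvalues under consideration are simple, their eigenfunctions are fields, and $g_j=\partial_\nu\phi_j$. The set $\{g_j\ne0\}$ is open and dense in $\Gamma$. Apply (3.5) to $w=\phi_j$, first with $v=\phi_j$ and then with $v=S_jf$ for bounded $f$. Using $\langle\dot\phi_j,\phi_j\rangle=0$, we obtain

$$\dot\lambda_j=\int_\Gamma\sigma g_j^2,\qquad \langle f,\dot\phi_j\rangle=-\int_\Gamma\sigma g_j\,\partial_\nu S_jf. \tag{3.6}$$

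Consequently,

$$\dot b_{jk}=-\int_\Gamma\sigma\big(g_j\,\partial_\nu S_j(W\phi_k)+g_k\,\partial_\nu S_k(W\phi_j)\big). \tag{3.7}$$

**Lemma 3.4.** *Let $a_1,\dots,a_L$ be regular numbers on $\mathcal P$ with $\dot a_i=\int_\Gamma\sigma h_i$, where each $h_i$ is a sum of products of two normal derivatives of fields. Then at least one of the following holds.*

1. *The image of $\mathcal P$ under $(a_1,\dots,a_L)$ has non-empty interior.*
2. *On some subpatch there are regular numbers $c_i$, one of them identically $1$, such that $\sum c_ih_i=0$ on $\Gamma$.*

*Proof.* Regard the $h_i$ as continuous functions of $x'\in D$, and choose $\Omega_\eta$ at which their rank $n$ is maximal.

If $n=L$, there are non-negative $s_1,\dots,s_L\in C_c^\infty(D)$ such that the matrix $(\int_Ds_lh_i\,dx')$ is invertible. The map $(t_l)\mapsto(a_i(\Omega_{\eta+\sum t_ls_l}))$ is continuous and has continuous right partial derivatives, so it is $C^1$. The inverse function theorem gives the first alternative.

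If $n<L$, choose $n$ of the functions and $n$ points of $D$ at which their determinant is non-zero. Near $\Omega_\eta$, these functions span all the others. By Cramer's rule, the coefficients are rational functions of the values of the $h_i$ at the chosen points. On a subpatch whose closed base avoids these points, the coefficients are regular by Lemma 3.2(ii). ∎

### 3.2. Quadratic relations between normal derivatives

The following lemma is the main technical step.

**Lemma 3.5.** *Let $w=(w_1,\dots,w_n)$ be a vector of real fields and $g=\partial_\nu w$. Let $A,B$ be matrices and $Q$ a symmetric bilinear form, all with regular real coefficients. Assume that, on $\mathcal P$,*

$$(-\Delta+V)w=(A+WB)w\ \text{ in }\Omega\cap Z,\qquad Q(g,g)=0\ \text{ on }\Gamma .$$

*Then, for every $\Omega\in\mathcal P$ and every Lebesgue point $x\in\Gamma$ of $W$,*

$$Q\big(g(x),(A+W(x)B)g(x)\big)=0.$$

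*If $B=0$, this holds at every point of $\Gamma$.*

*Proof.* The last assertion is the case $W=0$. Fix $\Omega$ and $x$, and put

$$T=A+W(x)B,\qquad \alpha=Q(g(x),Tg(x)).$$

*Step 1: variations concentrated at a point.* Let $x\notin\operatorname{supp}\sigma$ and let $e_t$ be as in (3.4). We know that $|e_t|=o(1)\delta$ near $x$, and that $w$ and $\dot w$ are $O(\delta)$ there. The equation for $w$ then gives $|\Delta e_t|=o(1)\delta$ near $x$. By Lemma 2.4, each tangential derivative $\partial_\theta g(x)$ has a derivative in $t$, obtained by applying $\partial_\theta$ to (3.3).

Fix $y\in\Gamma\setminus\{x\}$ near $x$, put $r=|x-y|$, and let $\sigma$ converge to the Dirac mass at $y$, with $\|\sigma\|_{L^1}=1$. The quantities $\dot g(x)$, $\partial_\theta\dot g(x)$, $\dot A$, $\dot B$, $\dot Q$ stay bounded. We pass to a subsequence along which they converge, and keep the same notation for the limits. Estimates by integrals against $\sigma$ of functions continuous near $y$ pass to the limit.

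The limits $\dot A,\dot B,\dot Q$ are $O(1)$, uniformly in $y$. From (3.3), the bound $|\dot F|\le CP\sigma$ and Lemma 2.3(iii), we get

$$\dot g(x)=-K(x,y)g(y)+O(M), \tag{3.8}$$

$$\partial_\theta\dot g(x)=-\partial_\theta K(x,y)\,g(y)+O(r^{1-d}). \tag{3.9}$$

We need one more term in (3.8). In $\Omega\cap Z$,

$$\dot F=(A+WB-V)\dot w+(\dot A+W\dot B)w .$$

Use (3.2), (2.4) and $|w(z)|\le C\delta(z)\le C|z-y|P(z,y)$. For $\sigma$ supported near $x$, they give

$$\dot F(z)=-\int_\Gamma\sigma(y)P(z,y)\Big[(A+W(z)B-V(z))g(x)+O(|x-y|+|z-y|)\Big]dy .$$

For $z\notin Z$ this also holds, since $|z-y|$ is then bounded below. Insert it in (3.3) and apply $Q(g(x),\cdot)$. The term containing $V$ disappears because $Q(g(x),g(x))=0$. Lemma 2.3(ii) gives, as $y\to x$,

$$Q(g(x),\dot g(x))=-K(x,y)\,Q(g(x),g(y))-(\alpha+o(1))M. \tag{3.10}$$

*Step 2: a first identity.* Differentiating $Q(g(x),g(x))=0$ shows that the left-hand side of (3.10) is $O(1)=o(M)$. Let $y\to x$ along $\Gamma$ with unit tangent direction $\theta$. Since $Q(g,g)=0$ at both points and $g$ is $C^1$,

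$$Q(g(x),g(y))=-\tfrac12Q\big(g(y)-g(x),g(y)-g(x)\big)=-\tfrac12r^2\big(Q(\partial_\theta g,\partial_\theta g)(x)+o(1)\big).$$

By (2.3), it follows that

$$\tfrac\kappa2\,r^{2-d}\big(Q(\partial_\theta g,\partial_\theta g)(x)+o(1)\big)=(\alpha+o(1))M.$$

If $d=2$, the left-hand side is bounded while $M\to\infty$, so $\alpha=0$. If $d\ge3$, we obtain

$$Q(\partial_\theta g,\partial_\theta g)(x)=c\,Q(g,Tg)(x),\qquad c=2c_d/\kappa>0. \tag{3.11}$$

*Step 3: conclusion for $d\ge3$.* Identity (3.11) holds at the same point $x$ for every $\Omega_t$, provided $x\notin\operatorname{supp}\sigma$. Differentiate it and concentrate $\sigma$ at $y$. By (3.8) and (3.9),

$$\partial_\theta K(x,y)\,Q(\partial_\theta g(x),g(y))=c\kappa\,r^{-d}(\alpha+o(1))+O(r^{1-d}).$$

Differentiating $Q(g,g)=0$ along $\Gamma$ gives $Q(\partial_\theta g(x),g(x))=0$. Hence $Q(\partial_\theta g(x),g(y))=O(r)$. Since $d\ge3$, we may let $y\to x$ in a tangent direction orthogonal to $\theta$. Then $\partial_\theta K=o(r^{-d-1})$ by (2.3), so the left-hand side is $o(r^{-d})$. Therefore $\alpha=0$. ∎

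**Lemma 3.6.** *Let $J$ be a finite set of indices. For $j\in J$, let $v_j$ be a real field and $\beta_j$ a regular number. Assume that, on $\mathcal P$,*

$$(H-\lambda_j)v_j=\beta_j\phi_j\ \text{ in }\Omega\cap Z,\qquad\sum_{j\in J}g_j\,\partial_\nu v_j=0\ \text{ on }\Gamma.$$

*Then each $v_j$ vanishes in $\Omega\cap Z$, for every $\Omega\in\mathcal P$.*

*Proof.* The families $(v_j,\beta_j)_{j\in J}$ satisfying the hypotheses form a module over the regular numbers. Apply Lemma 3.5 to $w=(\phi_j,v_j)_{j\in J}$, with $B=0$. It shows that this module is stable under

$$\Lambda:(v_j,\beta_j)_j\longmapsto(2\lambda_jv_j+\beta_j\phi_j,\ 2\lambda_j\beta_j)_j .$$

The operator $(\Lambda-2\lambda_i)^2$ annihilates the $i$-th component. Applying $\prod_{i\ne j}(\Lambda-2\lambda_i)^2$ leaves only the $j$-th component. It has the form $(cv_j+c'\beta_j\phi_j,\,c\beta_j)$, with $c$ nowhere zero.

A further application of $\Lambda-2\lambda_j$ gives $\beta_jg_j^2=0$, so $\beta_j=0$. Then $g_j\partial_\nu v_j=0$, so $\partial_\nu v_j=0$ on $\Gamma$. Unique continuation in the connected set $\Omega\cap Z$ finishes the proof. ∎

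**Lemma 3.7.** *(i) The image of $\mathcal P$ under $(\lambda_1,\dots,\lambda_N)$ has non-empty interior.*

*(ii) Let $c_{jk}=c_{kj}$ be regular numbers. If $\sum_{j,k\le N}c_{jk}g_jg_k=0$ on $\Gamma$ for every $\Omega\in\mathcal P$, then all the $c_{jk}$ vanish on $\mathcal P$.*

*Proof.* For (i), use Lemma 3.4 and (3.6). The second alternative is excluded by Lemma 3.6 with $v_j=c_j\phi_j$.

For (ii), suppose otherwise. By (i) and continuity, there is a subpatch on which one coefficient never vanishes and the sums $\lambda_j+\lambda_k$, $j\le k$, are distinct. Repeated use of Lemma 3.5 with $w=(\phi_j)$ gives

$$\sum_{j,k} c_{jk}(\lambda_j+\lambda_k)^ng_jg_k=0\qquad(n\ge0).$$

By the Vandermonde determinant, each $c_{jk}g_jg_k$ vanishes. This is a contradiction. ∎

**Lemma 3.8.** *Let $a_j$ and $c_{jk}=c_{kj}$, $j,k\le N$, be regular numbers, with the $c_{jk}$ not all identically zero. Put*

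$$v_j=a_j\phi_j+\sum_kc_{jk}S_j(W\phi_k).$$

*If $\sum_jg_j\partial_\nu v_j=0$ on $\Gamma$ for every $\Omega\in\mathcal P$, then $W$ is constant on the cylinder of some subpatch.*

*Proof.* By Lemma 3.7(ii) and continuity, we may pass to a subpatch on which $p=\sum c_{jk}g_jg_k$ vanishes nowhere on $\Gamma$. We have

$$(H-\lambda_j)v_j=W\sum_kc_{jk}\phi_k-\beta_j\phi_j,\qquad\beta_j=\sum_kc_{jk}b_{jk}.$$

Apply Lemma 3.5 to $w=(\phi_j,v_j)_j$, and write $g=\partial_\nu w$. At every Lebesgue point of $W$ on $\Gamma$ we get

$$q+Wp=0,\qquad q=\sum_j\big(2\lambda_jg_j\partial_\nu v_j-\beta_jg_j^2\big).$$

Thus $W$ coincides at these points with $\rho=-q/p\in C^1(\Gamma)$.

Fix such a point $x$. Let $Q'$ be the symmetric form with regular coefficients defined by $Q'(g,g)=q+W(x)p$. The identity $Q'(g(x),g(x))=0$ persists under deformations supported away from $x$. Differentiating it and using (3.8), we obtain

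$$Q'(g(x),g(y))=O(M/K)=o(r)\qquad(y\to x).$$

Hence $Q'(g(x),\partial_\theta g(x))=0$ for every tangent vector $\theta$. Along $\Gamma$ we have $Q'(g,g)=(W(x)-\rho)p$. It follows that the tangential gradient of $\rho$ vanishes at $x$.

Assume that $D$ is centred at $0$, and let $D_1$ be a smaller concentric ball. For small $\xi\in\mathbf R^{d-1}$ and $h\in\mathbf R$, the patch contains a domain whose boundary over $D_1$ is the graph

$$x_d=\gamma(x')+\xi\cdot x'+h .$$

Fix $\xi$. By Fubini's theorem, for almost every $h$, almost every point of this graph is a Lebesgue point of $W$. For such $h$, the function $\rho$ is constant on the graph, and so is $W$ almost everywhere.

Therefore, for each small $\xi$, the function $(x',h)\mapsto W(x',\gamma(x')+h)$ depends near the origin only on $h-\xi\cdot x'$. Taking $\xi=0$ and one $\xi\ne0$ shows that its distributional gradient vanishes near the origin. So $W$ is constant near a point of $\Gamma$, and we take a subpatch with a small cylinder around that point. ∎

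### 3.3. Proof of Theorem 3.1

Each assertion is a countable intersection of conditions of the following type: $\lambda_1,\dots,\lambda_N$ are simple, and a given non-zero rational polynomial in the $\lambda_j$ and $b_{jk}$, $j,k\le N$, does not vanish for any choice of signs of the $\phi_j$. Multiplying the polynomial by its images under sign changes, we may ignore the signs. These conditions are open. It therefore suffices to satisfy each of them somewhere in an arbitrary patch contained in the space of domains under consideration. By Lemma 3.3, we may assume that $\lambda_1,\dots,\lambda_N$ are simple on the patch.

*Proof of (a).* This follows from Lemma 3.7(i), since a non-zero polynomial cannot vanish on an open set.

*Proof of (c).* Apply Lemma 3.4 to the numbers $\lambda_j$ and $b_{jk}$, $j\le k\le N$. By (3.6) and (3.7), the second alternative is a relation $\sum g_j\partial_\nu v_j=0$ with $v_j$ as in Lemma 3.8, whose coefficients are not all zero. If the $c_{jk}$ all vanish identically, this contradicts Lemma 3.7(ii). Otherwise Lemma 3.8 shows that $W$ is constant on a ball, contrary to the hypothesis. So the image of the patch has non-empty interior.

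*Proof of (b).* In view of (a), it remains to exclude that $b_{jk}=0$ on a patch $\mathcal P\subset\mathcal D^m_W$ for some $j\ne k$. Suppose that this happens. By (3.7),

$$g_j\,\partial_\nu S_j(W\phi_k)+g_k\,\partial_\nu S_k(W\phi_j)=0\quad\text{on }\Gamma. \tag{3.12}$$

By Lemma 3.8, we may assume that $W$ is constant on $Z$. Subtracting a constant from $W$ does not change $b_{jk}$. So we may assume that $W=0$ on $Z$, and (3.12) still holds.

Put $w_n=S_j^n(W\phi_k)$ for $n\ge0$. These functions are orthogonal to $\phi_j$, and $(H-\lambda_j)w_{n+1}=w_n$. For $n\ge1$ they are fields. We claim that

$$w_n=0\ \text{ in }\Omega\cap Z\qquad\text{for all }\Omega\in\mathcal P\text{ and }n\ge0. \tag{3.13}$$

This is clear for $n=0$. For $n=1$ it follows from (3.12) and Lemma 3.6.

Assume that it holds for $w_0,\dots,w_n$, with $n\ge1$. For $1\le i\le n$ we have $\partial_\nu w_i=0$ on $\Gamma$, so $\dot w_i$ has zero boundary values by (3.2). Differentiating the equation and the orthogonality relation, and using (3.6), we get

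$$(H-\lambda_j)\dot w_i=\dot w_{i-1}+\dot\lambda_jw_i,\qquad \langle\dot w_i,\phi_j\rangle=-\langle w_i,\dot\phi_j\rangle=\int_\Gamma\sigma g_j\,\partial_\nu w_{i+1}.$$

Since $\dot w_0=W\dot\phi_k$ and $S_j\phi_j=0$, solving these equations successively gives

$$\dot w_n=S_j^n(W\dot\phi_k)+n\dot\lambda_jw_{n+1}+\phi_j\int_\Gamma\sigma g_j\,\partial_\nu w_{n+1}. \tag{3.14}$$

Let $O$ be a ball whose closure lies in $\Omega\cap Z$ for every $\Omega\in\mathcal P$, and fix a real $f\in C_c^\infty(O)$. By the induction hypothesis, $\langle f,\dot w_n\rangle=0$. Pair (3.14) with $f$ and use (3.6). Since $\sigma$ is arbitrary, we find

$$g_j\,\partial_\nu v_j+g_k\,\partial_\nu v_k=0\quad\text{on }\Gamma,$$

where

$$v_j=n\langle f,w_{n+1}\rangle\phi_j+\langle f,\phi_j\rangle w_{n+1},\qquad v_k=-S_k(WS_j^nf).$$

These are fields. In $\Omega\cap Z$, where $W=0$ and $w_n=0$, they satisfy

$$(H-\lambda_j)v_j=0,\qquad (H-\lambda_k)v_k=\langle WS_j^nf,\phi_k\rangle\phi_k .$$

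By Lemma 3.6, $v_j=0$ in $\Omega\cap Z$. Pairing this equality with $f$ yields

$$(n+1)\langle f,\phi_j\rangle\langle f,w_{n+1}\rangle=0 .$$

For any given $\Omega\in\mathcal P$, unique continuation allows us to choose $f$ with $\langle f,\phi_j\rangle\ne0$. Then $\langle f,w_{n+1}\rangle=0$, and $v_j=0$ reduces to $w_{n+1}=0$ in $\Omega\cap Z$. This proves (3.13).

Now fix $\Omega\in\mathcal P$. For $\lambda$ near $\lambda_j$,

$$R(\lambda)(W\phi_k)=\sum_{n\ge0}(\lambda-\lambda_j)^nw_{n+1}.$$

By (3.13), the meromorphic function $\lambda\mapsto R(\lambda)(W\phi_k)|_{\Omega\cap Z}$ vanishes identically. Its residues show that $\Pi_l(W\phi_k)=0$ in $\Omega\cap Z$ for every $l$. By unique continuation, $\Pi_l(W\phi_k)=0$ in $\Omega$. Thus $W\phi_k=0$, and $W=0$ almost everywhere in $\Omega$. This contradicts $\Omega\in\mathcal D^m_W$. ∎

**Corollary 3.9.** *Let $d\ge2$, let $V,W\in L^\infty_{\rm loc}(\mathbf R^d,\mathbf R)$, and let $U$ have non-empty interior. Generically with respect to $\Omega\in\mathcal D^m_W$, system (1.1) is approximately controllable in the sense of density matrices. It is not approximately controllable for any $\Omega\in\mathcal D^m\setminus\mathcal D^m_W$.*

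*Proof.* Take $u_0$ in the interior of $U$, and apply Theorem 3.1(b) to $(V+u_0W,W)$ and then Theorem 2.1. If $W$ is constant on $\Omega$, the control only changes the global phase. ∎

**Remark 3.10.** Only deformations within a patch were used. Any finite number of the above conditions can therefore be achieved by a smooth, arbitrarily small displacement of an arbitrarily small prescribed piece of the boundary of a smooth domain, under the corresponding hypothesis on $W$.

## 4. Generic controllability with respect to one potential

In this section $d\ge1$, and $\Omega$ is an arbitrary bounded domain or $\mathbf R^d$. We test the second variation on rapidly oscillating perturbations, in the spirit of [10, 13].

For $W\in\mathcal W(\Omega)$, choose $a>0$ with $|W|\le Ce^{2a|x|}$, and let $X_a=L^2(\Omega,e^{2a|x|}dx)$. Let $Y$ be the space of $H^{-1}$ distributions supported in a fixed compact subset of $\Omega$. Locally uniformly outside the spectrum, $R(\lambda)$ is bounded on $X_a$, bounded from $Y$ to $H^1$, and compact from $Y$ to $X_a$.

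These facts are immediate when $\Omega$ is bounded. On $\mathbf R^d$, choose a bounded compactly supported $V_0$ with $V+V_0-\operatorname{Re}\lambda\ge4a^2+1$. Agmon's weighted energy estimate [1] shows that $R_0=(H+V_0-\lambda)^{-1}$ is bounded on $X_a$ and from $Y$ to $H^1\cap X_{2a}$. The latter space embeds compactly in $X_a$. The claims then follow from $R(\lambda)=R_0+R_0V_0R(\lambda)$.

The operators $S_j$ and $\Pi_j$ inherit these properties. By the Neumann series, the eigenfunction $\phi_j(V+p)$ of a simple eigenvalue depends analytically on small $p\in L^\infty$, with values in $X_a$. In particular, the coefficients $b_{jk}$ associated with simple eigenvalues are continuous in $(V,W)$, up to sign.

**Lemma 4.1.** *Let $V\in\mathcal V(\Omega)$, $W\in\mathcal W(\Omega)$ and $\epsilon\in\{0,1\}$. Let $\lambda_j\ne\lambda_k$ be simple. Assume that*

$$\int_\Omega(W+\epsilon p)\,\phi_j(V+p)\,\phi_k(V+p)=0 \tag{4.1}$$

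*for all real $p\in C_c^\infty(\Omega)$ with small uniform norm. Then $\epsilon=0$ and $W$ is constant.*

*Proof.* Below, $i$ ranges over $\{j,k\}$ and $i'$ denotes the other index. Put $v_i=S_i(W\phi_{i'})$. Since $b_{jk}=0$, we have $(H-\lambda_i)v_i=W\phi_{i'}$. The functions $\phi_i$, $v_i$ and $S_iv_i$ belong to $W^{2,q}_{\rm loc}$ for every finite $q$.

*Step 1: the first two variations.* The standard perturbation expansion is

$$\phi_i(V+tp)=\phi_i-tS_i(p\phi_i)+t^2\Big(S_i\big(p-\langle p,\phi_i^2\rangle\big)S_i(p\phi_i)+c_i\phi_i\Big)+O(t^3),$$

with real numbers $c_i$ depending on $p$. The terms of order $t$ in (4.1) give

$$\sum_iv_i\phi_i=\epsilon\,\phi_j\phi_k. \tag{4.2}$$

The terms of order $t^2$ give

$$\sum_i\Big(\big\langle p(v_i-\epsilon\phi_{i'}),S_i(p\phi_i)\big\rangle-\langle p,\phi_i^2\rangle\langle\phi_iS_iv_i,p\rangle\Big)+\big\langle S_j(p\phi_j),WS_k(p\phi_k)\big\rangle=0. \tag{4.3}$$

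*Step 2: high-frequency expansions.* Let $\mathbf e(x)=\exp(\sqrt{-1}\,\tau\theta\cdot x)$, with $|\theta|=1$. For real, compactly supported $f,h\in H^2(\Omega)$, we claim that, as $\tau\to\infty$,

$$\tau^2S_i(\mathbf ef)-\mathbf ef\to0\quad\text{in }X_a, \tag{4.4}$$

$$\operatorname{Re}\langle\mathbf ef,S_i(\mathbf eh)\rangle=\tau^{-2}\!\int fh+\tau^{-4}\!\int\big(4\partial_\theta f\,\partial_\theta h-f(H-\lambda_i)h\big)+o(\tau^{-4}). \tag{4.5}$$

Put $E=H-\lambda_i-\tau^2$. Then

$$E(\mathbf ef)=\mathbf e\big(-2\sqrt{-1}\,\tau\partial_\theta f+(H-\lambda_i)f\big).$$

For compactly supported $F$, we have $\|\mathbf eF\|_{H^{-1}}\to0$ if $F\in L^2$, and $\tau\|\mathbf eF\|_{H^{-1}}\le C\|F\|_{H^1}$ if $F\in H^1$. Together with the Riemann–Lebesgue lemma, this shows that $E(\mathbf ef)\to0$ weakly in $Y$. The left-hand side of (4.4) equals $-S_iE(\mathbf ef)-\Pi_i(\mathbf ef)$, so (4.4) follows by compactness. By density, we deduce that $\tau^2\langle\mathbf eF,S_i(\mathbf eF')\rangle\to\int FF'$ for real compactly supported $F,F'\in H^1$.

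On the domain of $H$, the spectral theorem gives the identity of quadratic forms

$$S_i=\tau^{-2}-\tau^{-4}E+\tau^{-4}ES_iE-2\tau^{-2}\Pi_i .$$

By the preceding estimates,

$$\langle E(\mathbf ef),S_iE(\mathbf eh)\rangle\to4\int\partial_\theta f\,\partial_\theta h .$$

Moreover, $\operatorname{Re}\langle\mathbf ef,E(\mathbf eh)\rangle=\int f(H-\lambda_i)h$. Finally, $\langle\mathbf ef,\Pi_i(\mathbf eh)\rangle=o(\tau^{-4})$, since Fourier transforms of $W^{2,1}$ functions are $o(\tau^{-2})$. This proves (4.5).

*Step 3: conclusion.* Let $\chi\in C_c^\infty(\Omega)$ be real. Add the identities (4.3) for $p=\chi\cos(\tau\theta\cdot x)$ and $p=\chi\sin(\tau\theta\cdot x)$. The terms $\langle p,\phi_i^2\rangle\langle\phi_iS_iv_i,p\rangle$ are $o(\tau^{-4})$. By (4.2), the coefficient of $\tau^{-2}$ is $-\epsilon\int\chi^2\phi_j\phi_k$. It must vanish for every $\chi$, so $\epsilon=0$.

Now $\sum v_i\phi_i=0$. Using this identity, (4.4) and (4.5), the coefficient of $\tau^{-4}$ is

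$$\int\chi^2\Big(4\sum_i\partial_\theta v_i\,\partial_\theta\phi_i-\sum_i\nabla v_i\cdot\nabla\phi_i+\mu\Big),\qquad \mu=\sum_i\lambda_iv_i\phi_i+W\phi_j\phi_k .$$

Applying $\Delta$ to $\sum v_i\phi_i=0$ gives $\sum\nabla v_i\cdot\nabla\phi_i=\mu$. Hence $\sum\partial_\theta v_i\,\partial_\theta\phi_i=0$ for every $\theta$. Summing over an orthonormal basis gives $\mu=0$.

Since $v_k\phi_k=-v_j\phi_j$ and $\phi_j\ne0$ almost everywhere, we obtain $W\phi_k=(\lambda_k-\lambda_j)v_j$. The equation for $v_j$ then becomes $(H-\lambda_k)v_j=0$. As $v_j$ lies in the domain of $H$, it is a multiple of $\phi_k$. Therefore $W$ is constant. ∎

**Theorem 4.2.** *Let $d\ge1$, and let $\Omega$ be a bounded domain or $\mathbf R^d$.*

*(a) If $W\in\mathcal W(\Omega)$ is not constant, then $(\Omega,V,W)$ is strongly fit for control generically with respect to $V\in\mathcal V(\Omega)$.*

*(b) If $V\in\mathcal V(\Omega)$ and $u\ne0$, then $(\Omega,V+uW,W)$ is strongly fit for control generically with respect to $W$ in $\{W\in\mathcal W(\Omega):V+uW\in\mathcal V(\Omega)\}$.*

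*Proof.* In case (a), generic non-resonance is Proposition 2.2. It transfers to case (b) through the map $W\mapsto V+uW$, which is an affine homeomorphism between cosets of $L^\infty$.

For $j\ne k$, the condition that $\lambda_j,\lambda_k$ are simple and $b_{jk}\ne0$ is open. If it were not dense, then $b_{jk}$ would vanish on a non-empty open set on which both eigenvalues are simple. In case (a), this contradicts Lemma 4.1 with $\epsilon=0$. In case (b), replace $W$ by $W+p/u$. This contradicts Lemma 4.1 with $\epsilon=1$, applied to the pair $(V+uW,uW)$. ∎

Suppose that $U$ has non-empty interior, and restrict attention to potentials with $V+uW\in\mathcal V(\Omega)$ for all $u\in U$. This restriction is invariant under bounded perturbations. Choosing $u_0\ne0$ in the interior of $U$ and applying Theorem 2.1, we obtain approximate controllability in the sense of density matrices, generically in $V$ for each non-constant $W$, and generically in $W$ for each $V$.

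## 5. Conclusion

For $d\ge2$ and a control set with non-empty interior, approximate controllability of (1.1) is generic with respect to each of $\Omega$, $V$ and $W$ when the other two are fixed. The potentials need no regularity beyond local boundedness, together with the confinement and growth conditions on $\mathbf R^d$. The only obstruction is that $W$ be constant on the domain.

Two questions are not settled here. The first is genericity with respect to the domain when $d=1$. Theorem 3.1 is false in that case, since for $V=0$ every interval has a resonant spectrum. Generic controllability with respect to the endpoints would need a different argument. The second is whether the joint algebraic independence in Theorem 3.1(c) holds on $\mathcal D^m_W$ when $W$ is allowed to be constant on some balls.
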